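\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\soft}{soft}

\title{How Much More Can a Non-Linear Probe Read\\from a Linear Representation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Kleinberg and Peng showed that about $k^2\log m$ neurons are needed to read $m$ linearly represented, $k$-sparse features with linear probes, although about $k\log m$ suffice for compressed sensing. They asked what more powerful decoders can achieve. We answer this question for Gaussian representations and for decoders of every architecture at once.

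For every sufficiently large polynomial budget $P$, we prove that a probe described by $P$ bits can read a given feature from $d$ neurons, to error $\epsilon$, among
\[
m=\widetilde\Theta\Big(\frac Pk\Big)\cdot\exp\Big((1\pm o(1))\frac{\epsilon^2d}{2k^2}\Big)
\]
features and no more. A linear probe already achieves the exponential factor. Below $d\approx k^2$, approximating \emph{one} feature therefore takes $\widetilde\Theta(mk)$ bits, as many as decoding all of them. When features far outnumber parameters, no network of any depth improves on the error of a linear probe by even a constant factor. This last statement allows arbitrary real weights, and holds up to constants for a random perturbation of any representation.

The upper bound corrects a linear probe with one hidden layer. The lower bound builds a bad input one feature at a time. It rests on a structure lemma: outside an exponentially small set, every heavily smoothed function on Gaussian space is close to a bounded combination of indicators of balls.
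\end{abstract}

\section{Introduction}

According to the linear representation hypothesis (LRH), a layer of a language model encodes its input as $Az\in\RR^d$, where $z\in\RR^m$ is a sparse vector of feature values. Garg, Kleinberg and Peng \cite{GKP} pointed out that features stored in this way need not be readable by linear probes, and they measured the difference. With $k$ active features, linear probes need $d$ to be nearly quadratic in $k$. An unrestricted decoder needs $d$ to be only nearly linear in $k$.

Neither decoder is a good model of the rest of a network. Later layers are far from linear, so one might expect them to approach the compressed sensing rate. But the compressed sensing decoder consults all $m$ columns of $A$, and the appeal of superposition \cite{Elhage} is that $m$ can be much larger than the network. The discussion in \cite{GKP} raises both points: it asks about richer decoders, and it notes that the next layer has far fewer neurons than there are features. Together they lead to the following question.
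\begin{quote}
(*) How many features can $d$ neurons hold, if a feature must be read by a network with a given number of parameters?
\end{quote}

We answer (*) for random representations, the standard model of superposition. A probe with $P$ bits can memorize the roughly $P/k$ features that interfere most with its target, and treat the others linearly. We prove that no probe does essentially better. The quadratic law of \cite{GKP} thus governs every probe that is small compared with the dictionary.

\subsection{Mathematical Framework}

\paragraph{Dictionaries.} The \textbf{dictionary} $A\in\RR^{d\times m}$ has columns $a_1,\dots,a_m$. Let $x_1,\dots,x_m$ be independent $N(0,I_d)$ vectors. The dictionary is \textbf{Gaussian} if $a_j=x_j/\sqrt d$. In the spirit of \cite{ST}, it is \textbf{$\rho$-smoothed} if $a_j=\bar a_j+\rho x_j/\sqrt d$ for arbitrary fixed vectors $\bar a_j$.

\paragraph{Probes.} A \textbf{probe} is a Borel function $g:\RR^d\to\RR$. It is only asked to read feature $1$. Its \textbf{error} is the supremum of $|g(Az)-z_1|$ over $k$-sparse $z\in[-1,1]^m$. We say that $g$ \textbf{robustly $\epsilon$-recovers} the feature if
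\begin{equation}\label{eq:robust}
|g(Az+\xi)-z_1|<\epsilon\quad\text{for all $k$-sparse $z\in[-1,1]^m$ and all $\norm{\xi}\le 1/d$.}
\end{equation}
The perturbation $\xi$ models finite precision. Our results are unchanged if $1/d$ is replaced by any smaller inverse polynomial.

\paragraph{Parameters.} A \textbf{$P$-bit architecture} is any family $\cG$ of at most $2^P$ probes. The family is fixed before $A$ is drawn, and the probe is then chosen from it with full knowledge of $A$. There is no restriction on depth, activation functions, running time or training method. This is the parameter-driven model of Adler and Shavit \cite{AS}.

Let $P^*(m,d,k,\epsilon)$ be the least $P$ for which some $P$-bit architecture contains a probe satisfying \eqref{eq:robust} with probability at least $1/2$ over a Gaussian dictionary.

\paragraph{Conventions.} We fix $\epsilon,\eta\in(0,1)$, and constants may depend on them. Unless stated otherwise, $k$ is sufficiently large, $m,d\ge k$, and $o(1)$ refers to $k\to\infty$. Logarithms are natural. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, $G$ for an independent standard Gaussian vector, and
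\[
\tau=\frac{\epsilon\sqrt d}{k}.
\]

\subsection{Results}

\paragraph{Past Results: Linear and Unrestricted Probes.}
Compressed sensing recovers $z$ exactly with $d=O(k\log(m/k))$ \cite{CT,Donoho}. For linear probes and the best dictionary, \cite{GKP} proves that $d=O(k^2\log m)$ suffices and, for $m$ large compared with $k^3$, that $d=\Omega(\frac{k^2}{\log k}\log\frac mk)$ is necessary. That lower bound survives a bias and one monotone activation. Later work lowers the dimension by weakening the worst-case guarantee \cite{Vompa,Li}; see \cite{Shi} for a survey. Networks with two hidden layers can perform sparse recovery if their size is unrestricted \cite{BHK}.

The closest parameter lower bounds concern computation in superposition \cite{HMVC,AS}. Adler and Shavit count functions to show that computing $m$ outputs, such as an arbitrary permutation of the features, takes $\Omega(m\log m)$ bits. Our probes have one approximate output and compute nothing new, so their whole cost comes from interference. We know of no earlier tradeoff between dimension and description length for this task.

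\paragraph{Our Results: Probes of Bounded Size.}
We determine the cost of reading one feature.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a constant $C$ such that $P^*=O(mk\log m\log d)$ whenever $d\ge Ck\log m$. If $d\ge Ck^{3/2}\log m$, then
\[
P^*=O\Big(\big(mk\,e^{-(1-\eta)\tau^2/2}\log^2m+d\big)\log d\Big).
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
If $m\,e^{-(1+\eta)\tau^2/2}\ge dk^6$, then
\[
P^*\ \ge\ \frac{mk\,e^{-(1+\eta)\tau^2/2}}{\log^{36}k}.
\]
An architecture with at most this many bits contains a probe satisfying \eqref{eq:robust} with probability $o(1)$.
\end{theorem}

We have not optimized the exponents $6$ and $36$. Solving for $m$ answers (*).

\begin{corollary}[Capacity Law]\label{cor:law}
Fix $b\ge1$. There is a constant $C$ such that, if $d\ge Ck\log k$ and $dk^7\log d\le P\le d^b$, the largest $m$ with $P^*(m,d,k,\epsilon)\le P$ satisfies
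\[
\frac{P}{k\log^4d}\exp\Big((1-\eta)\frac{\epsilon^2d}{2k^2}\Big)\ \le\ m\ \le\ \frac{P\log^{36}k}{k}\exp\Big((1+\eta)\frac{\epsilon^2d}{2k^2}\Big).
\]
\end{corollary}

\paragraph{Further results.} At the price of a factor of about $k^2$ in $m$, the lower bound holds much more generally. Theorem~\ref{thm:vc} covers every budget, unbounded real weights, exact arithmetic, binary features and smoothed dictionaries. It implies (Corollary~\ref{cor:linear}) that when $k$ and the VC dimension of the architecture are $m^{o(1)}$, no probe for a Gaussian dictionary beats the linear probe's error
\[
(1+o(1))\,k\sqrt{2\log m/d}
\]
by a constant factor, as long as that error is at most $1$. Proposition~\ref{prop:typical} gives an analogue for random inputs.

\subsection{Intuition and Proof Techniques}

The linear probe $b_1=a_1/\norm{a_1}^2$ returns
\begin{equation}\label{eq:linear}
\langle b_1,Az\rangle=z_1+\sum_{j\ne1}w_jz_j,\qquad w_j=\langle b_1,a_j\rangle .
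\end{equation}
Informally, call feature $j$ \emph{harmful} if $|w_j|>\epsilon/k$. Since $w_j$ is approximately $N(0,1/d)$, there are about $n=me^{-\tau^2/2}$ harmful features. Our theorems say that each of them costs about $k$ bits.

\paragraph{Upper bound sketch.} The probe stores about $k$ coordinates of each harmful feature. This is enough to estimate those features by soft thresholding and subtract their contribution to \eqref{eq:linear}. The design resembles unrolled sparse coding \cite{GL} and debiased regression \cite{ZZ}.

\paragraph{A first lower bound.} A group of $k$ harmful features can cancel the component of $Az$ along $a_1$. The activation then says nothing about the sign of $z_1$, unless the probe remembers the sign of that group's interference. A related cancellation underlies lower bounds for regression with unknown covariance \cite{CG}. Counting sign patterns, as in \cite{Cover}, shows that about $n/k$ parameters are needed. This is Theorem~\ref{thm:vc}.

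No argument of this kind can reach $nk$, because $O(n\log d)$ bits list all the harmful $w_j$ to sufficient accuracy. We must show that the probe also pays for \emph{recognizing} features inside a sum, even though it is never asked to name them.

\paragraph{Lower bound sketch.} Feed the probe Gaussian noise orthogonal to $a_1$, and suppose it answers ``nonnegative'' at least half the time. We replace the noise by harmful features one at a time, choosing each so that the probability of this answer barely falls. This combines Lindeberg's replacement method with the method of conditional expectations. The last $o(k)$ features have geometrically decreasing values and remove almost all the remaining noise. We end with a sparse input that has $z_1\le-\epsilon$ and still receives a nonnegative answer.

The difficulty is to show that a suitable next feature always exists. Its effect is described by a heavily smoothed function. We prove that such a function is simple outside a set of measure $e^{-\widetilde\Omega(k)}$. A simple function behaves on the dictionary as it does on a fresh Gaussian vector, however the probe was chosen. The probe can therefore block us only by placing many features in the exceptional set, at a cost of about $k$ bits each.

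\subsection{Contributions: Implications for the Linear Representation Hypothesis}

Our results give conditions under which the two parts of the LRH separated in \cite{GKP} coincide. If a dictionary is generic and much larger than the network that reads it, then whatever accuracy the network attains on a feature, a linear probe nearly attains too. In this regime linear accessibility follows from linear representation and the fact that the feature can be read at all.

They also locate exponential superposition. For $k\log k\ll d\lesssim k^2$, the activations determine exponentially many features, but the number that a polynomial-size network can tolerate is only proportional to its size. A network that does much better must rely on fine structure in its dictionary. By Theorem~\ref{thm:vc}, a perturbation of relative size about $\epsilon\sqrt d/k$ removes that advantage, even if the reader is retrained.

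\section{Upper Bound Proof}

We use the restricted isometry property of Gaussian matrices \cite{CT,BDDW}. There is an absolute constant $C_1\ge1$ such that, for $\delta\in(0,\frac12]$ and $d'=\lceil C_1\delta^{-2}k\log m\rceil$, a $d'\times m$ matrix $U$ with independent $N(0,1/d')$ entries satisfies
\begin{equation}\label{eq:rip}
\norm{U_S^TU_S-I}\le\delta\quad\text{for all sets $S$ of at most $2k$ columns}
\end{equation}
with probability at least $0.99$. Put $\soft(v)=\ReLU(v-2\delta)-\ReLU(-v-2\delta)$.

\begin{lemma}\label{lem:soft}
Assume \eqref{eq:rip}. If $z\in[-1,1]^m$ is $k$-sparse and $\norm{v-U^TUz}_\infty\le\delta$, then $\sum_j|\soft(v_j)-z_j|\le8\delta k$.
\end{lemma}

\begin{proof}
Let $\Delta=U^TUz-z$. By \eqref{eq:rip}, $\norm{\Delta_S}\le\delta\sqrt k$ for every set $S$ of size at most $2k$ containing the support of $z$. Hence fewer than $k$ indices have $|\Delta_j|>\delta$. Let $S$ consist of these indices and the support. Outside $S$ we have $|v_j|\le2\delta$, so the terms vanish. Inside $S$ each term is at most $|\Delta_j|+3\delta$. The total is at most $\sqrt{2k}\cdot\delta\sqrt k+6\delta k\le8\delta k$.
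\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Let $y=Az+\xi$ be the input to the probe. Let $U$ and $y'$ be the first $d'$ rows of $A$ and $y$, multiplied by $\sqrt{d/d'}$. Then $\norm{y'-Uz}\le1/\sqrt{dd'}$. A tilde denotes entrywise rounding to a multiple of $d^{-5}$. Every number we store is bounded by $2$, so it takes $O(\log d)$ bits.

For the first bound, take $\delta=\frac12$ and store $\widetilde U$. Output the first coordinate of a minimizer $\hat z$ of $\|y'-\widetilde U\hat z\|$ among rounded $k$-sparse vectors in $[-1,1]^m$. The candidate $\tilde z$ has residual $O(d^{-1/2})$, so $\norm{U(\hat z-z)}=O(d^{-1/2})$. By \eqref{eq:rip}, $\norm{\hat z-z}=O(d^{-1/2})<\epsilon$.

For the second bound we may assume $\tau\ge1$, since otherwise it follows from the first. Take
\[
\delta=\min\Big\{\frac12,\ \frac{\eta\tau}{150\sqrt{\log m}}\Big\},\qquad
H=\Big\{j\ne1:\ |w_j|>\Big(1-\frac\eta3\Big)\frac\epsilon k\Big\}.
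\]
Then $d'=O(k\log m+k\tau^{-2}\log^2m)=O(k\log^2m)$. Also $k\tau^{-2}\log^2m=k^3\log^2m/(\epsilon^2d)$, so the hypothesis gives $d'\le d$ when $C$ is large.

With probability at least $0.99$, we have $\norm{a_1}^2\ge1-\eta/3$ and $\max_j\norm{a_j}\le2$. Given any $a_1$ with $\norm{a_1}^2\ge1-\eta/3$, each $w_j$ is $N(0,1/(d\norm{a_1}^2))$, and so
\[
\Pr[j\in H]\le e^{-(1-\eta/3)^3\tau^2/2}\le e^{-(1-\eta)\tau^2/2}.
\]
By Markov's inequality and a union bound, with probability more than $1/2$ we have these norm bounds, \eqref{eq:rip}, and
\[
|H|\le10\,me^{-(1-\eta)\tau^2/2},\qquad \max_{j\ne1}|w_j|\le3\sqrt{\log m/d}.
\]
On this event use the one-hidden-layer network
\[
g(y)=\langle\tilde b_1,y\rangle-\sum_{j\in H}\tilde w_j\,\soft\big(\langle\widetilde U_j,y'\rangle\big).
\]
It is described by $O((|H|d'+d)\log d)$ bits. Since $\delta\ge1/\sqrt{d'}$, the vector $v=\widetilde U^Ty'$ satisfies the hypothesis of Lemma~\ref{lem:soft}. The term $\langle b_1,\xi\rangle$ and the rounding of $b_1$ and $w$ contribute $O(1/d)$. So \eqref{eq:linear} gives
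\[
|g(y)-z_1|\le\Big(1-\frac\eta3\Big)\epsilon+3\sqrt{\frac{\log m}{d}}\cdot8\delta k+O(1/d)
\le\Big(1-\frac\eta6\Big)\epsilon+O(1/d)<\epsilon .
\]
This proves the theorem.\qed

\section{Lower Bound Proof}

\paragraph{Preliminaries on Gaussian space.}
Let $\gamma$ be the standard Gaussian measure on $\RR^D$. Norms and inner products of functions refer to $\gamma$. For $0<s<1$, the noise operator is $T_sf(x)=\EE f(sx+\sqrt{1-s^2}\,G)$. We use three classical facts \cite{Janson}.
\begin{itemize}
\item If $f=\sum_{t\ge0}f_t$ is the orthogonal decomposition by Hermite degree, then $T_sf=\sum_ts^tf_t$.
\item (Mehler.) $T_sf(x)=\int M_s(x,y)f(y)\,d\gamma(y)$, where
\[
M_s(x,y)=(1-s^2)^{-D/2}\exp\Big(\frac{2s\langle x,y\rangle-s^2\norm x^2-s^2\norm y^2}{2(1-s^2)}\Big).
\]
\item (Nelson's hypercontractivity.) $\langle f,T_sf\rangle=\|T_{\sqrt s}f\|_2^2\le\norm f_{1+s}^2$.
\end{itemize}
Let $\Omega=\{x:\norm x\le2\sqrt D\}$, so that $\gamma(\Omega^c)\le e^{-D/2}$. Let $\cC$ be the set of finite convex combinations of functions $\pm\mathbf 1_B$, where $B$ is an open Euclidean ball.

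\paragraph{Smoothed functions are simple outside a tiny set.}
The next lemma is the main tool. Its final duality step follows the pattern of the decomposition theorems in \cite{Gowers,RTTV}.

\begin{lemma}[Structure Lemma]\label{lem:structure}
Let $2\le r\le R$, $D\le R^2$, $0<s^2\le(10R)^{-9/10}r^{-1/10}$ and $\zeta\in(0,1)$. Put $\Lambda=e^{17}\zeta^{-3/2}$. For every Borel $h:\RR^D\to[0,1]$ there is $\psi\in\Lambda\cC$ such that
\[
\gamma\{x\in\Omega:\ |T_sh(x)-\psi(x)|>\zeta\}<e^{-r}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of functions $f$ that vanish outside $\Omega$ and satisfy $\norm f_1\le1$ and $\norm f_\infty\le e^r$. Fix $f\in\mathcal D$ and set
\[
\theta=\sup_{\psi\in\cC}\langle f,\psi\rangle\in[0,1],\qquad
Q(v)=\langle f,T_vf\rangle=\sum_{t\ge0}v^t\norm{f_t}_2^2 .
\]
We bound $Q$ at two points and interpolate.

First, if $v\le1/r$, then $\norm f_{1+v}^{1+v}\le e^{rv}\norm f_1\le e$. Hypercontractivity gives
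\begin{equation}\label{eq:hyper}
Q(v)\le\langle|f|,T_v|f|\rangle\le e^2\qquad(v\le1/r).
\end{equation}

Second, let $v_0=1/(10R)$. For $x,y\in\Omega$ and $v\le\frac12$, Mehler's formula gives
\[
|\log M_v(x,y)-v\langle x,y\rangle|\le8v^2D .
\]
Applying this at $v_0$ and at $1/R$ shows that $M_{v_0}^{10}\le e^9M_{1/R}$ on $\Omega\times\Omega$. By \eqref{eq:hyper},
\[
\iint M_{v_0}(x,y)^{10}\,|f(x)|\,|f(y)|\,d\gamma(x)\,d\gamma(y)\le e^{11}.
\]
For $\beta>0$, split $M_{v_0}$ into $\min(M_{v_0},\beta)$ and a nonnegative remainder, which is at most $M_{v_0}^{10}/\beta^9$. For fixed $y$ and $\ell>0$, the set $\{x:M_{v_0}(x,y)>\ell\}$ is empty or is a ball centered at $y/v_0$. Integrating over $\ell\in(0,\beta)$ gives $|\langle f,\min(M_{v_0}(\cdot,y),\beta)\rangle|\le\beta\theta$. Therefore
\[
Q(v_0)\le\inf_{\beta>0}\big(\beta\theta+e^{11}\beta^{-9}\big)\le e^{12}\theta^{9/10}.
\]

The series $Q$ has nonnegative coefficients, and $s^2\le v_0^{9/10}(1/r)^{1/10}$. By H\"older's inequality,
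\[
\norm{T_sf}_2^2=Q(s^2)\le Q(v_0)^{9/10}\,Q(1/r)^{1/10}\le e^{11}\theta^{81/100}\le e^{12}\theta^{4/5}.
\]
It follows that
\[
\langle f,T_sh\rangle=\langle T_sf,h\rangle\le e^6\theta^{2/5}\le\zeta/2+\Lambda\theta .
\]
For the last step, if $e^6\theta^{2/5}>\zeta/2$, then $e^6\theta^{-3/5}<e^6(2e^6/\zeta)^{3/2}\le\Lambda$.

We have shown that
\[
\sup_{f\in\mathcal D}\ \inf_{\psi\in\Lambda\cC}\ \langle f,T_sh-\psi\rangle\le\zeta/2 .
\]
Both sets are convex, $\mathcal D$ is weakly compact in $L^2(\gamma)$, and the expression is affine and continuous in each variable. By the minimax theorem \cite{Sion}, the supremum and infimum can be exchanged. So some $\psi\in\Lambda\cC$ has $\langle f,T_sh-\psi\rangle\le\zeta$ for all $f\in\mathcal D$.

Let $E=\{x\in\Omega:|T_sh-\psi|>\zeta\}$. If $\gamma(E)\ge e^{-r}$, then $f=\operatorname{sign}(T_sh-\psi)\mathbf 1_E/\gamma(E)$ lies in $\mathcal D$ and violates this inequality.
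\end{proof}

The slack between $\zeta/2$ and $\zeta$ lets us take $\psi$ from a fixed countable $L^2$-dense subset of $\Lambda\cC$. The choices of $\psi$ below can therefore be made measurably.

\paragraph{Smoothed functions are often near or above their mean.}

\begin{lemma}\label{lem:mean}
Let $h:\RR^D\to[0,1]$, $q=T_sh$ and $\bar q=\int q\,d\gamma$. If $s^2\le1/K$ and $0<\zeta\le1/K$, then $\gamma\{q>\bar q-\zeta\}\ge(\zeta K)^2/4$.
\end{lemma}

\begin{proof}
The function $\frac12(q(x)+q(-x))-\bar q$ has only even Hermite degrees $t\ge2$. So it has mean zero and variance at most $s^4\le K^{-2}$. By Cantelli's inequality, it exceeds $-\zeta$ on a set of measure at least $\zeta^2/(\zeta^2+K^{-2})\ge(\zeta K)^2/2$. For $x$ in this set, $q(x)$ or $q(-x)$ exceeds $\bar q-\zeta$. The claim follows by symmetry of $\gamma$.
\end{proof}

\paragraph{Replacing noise by features.}
Put $K=k/\log^2k$, $L=k-1$ and $L_1=L-\lceil k/\sqrt{\log k}\rceil$. Define noise levels and feature values by
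\[
\sigma_l^2=\begin{cases}K+L_1-l,&0\le l\le L_1,\\ K(1-1/K)^{l-L_1},&L_1<l\le L,\end{cases}
\qquad \alpha_l=\sqrt{\sigma_{l-1}^2-\sigma_l^2}.
\]
Thus $\alpha_l=1$ for $l\le L_1$, and
\begin{equation}\label{eq:schedule}
0<\alpha_l\le1,\qquad \frac{\alpha_l^2}{\sigma_{l-1}^2}\le\frac1K,\qquad \sum_{l=1}^L\alpha_l=(1-o(1))k,\qquad \sigma_L^2\le k\,e^{-\log^{3/2}k}.
\end{equation}
The next proposition says that a large set with a description much shorter than $nk$ bits cannot avoid the sparse combinations of $n$ Gaussian vectors.

\begin{proposition}\label{prop:steer}
Let $k-1\le D\le k^2\log^2k$, $n\ge Dk^{11/2}$ and $P\le nk/\log^{35}k$. Let $\mathcal F$ be a fixed family of at most $2^P$ Borel sets $F\subseteq\RR^D$, each with $\Pr[\sigma_0G\in F]\ge\frac12$. Draw $X_1,\dots,X_n$ independently from $\gamma$. With probability $1-o(1)$, for every $F\in\mathcal F$ there are distinct indices $j_1,\dots,j_L$ such that
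\[
\Pr_G\Big[\sum_{l=1}^L\alpha_lX_{j_l}+\sigma_LG\in F\Big]\ge\frac14 .
\]
\end{proposition}

\begin{proof}
Set
\[
R=k\log k,\qquad r=\frac{k}{\log^{30}k},\qquad \zeta=\frac1{16k},\qquad p=\frac{(\zeta K)^2}4=\frac1{1024\log^4k}.
\]
For large $k$ we have $(10R)^{-9/10}r^{-1/10}=10^{-9/10}(\log k)^{21/10}/k\ge1/K$. So Lemmas~\ref{lem:structure} and~\ref{lem:mean} both apply whenever $s^2\le1/K$.

A \emph{state} consists of a set $F\in\mathcal F$ and distinct indices $j_1,\dots,j_{l-1}$, where $1\le l\le L$. There are at most $2^Pn^k$ states. For a state, let $y=\sum_{i<l}\alpha_iX_{j_i}$ and
\[
q(x)=\Pr_G[y+\alpha_lx+\sigma_lG\in F],\qquad\text{so that}\qquad \bar q=\Pr_G[y+\sigma_{l-1}G\in F].
\]
Then $q=T_sh$ with $s=\alpha_l/\sigma_{l-1}$ and $h(x)=\mathbf 1_F(y+\sigma_{l-1}x)$. Lemma~\ref{lem:structure} provides $\psi\in\Lambda\cC$ whose exceptional set $E=\{|q-\psi|>\zeta\}$ has measure at most $e^{-r}+e^{-D/2}\le2e^{-r}$. Both $\psi$ and $E$ depend on the sample only through $X_{j_1},\dots,X_{j_{l-1}}$. We show that two events have probability $1-o(1)$.

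\emph{Event 1: in every state, fewer than $pn/4$ unused vectors lie in $E$.} Fix a state and condition on its used vectors. The others are independent of $E$, so the failure probability is at most
\[
2^n(2e^{-r})^{pn/4}\le e^{-rpn/8}.
\]
Since $rpn=nk/(1024\log^{34}k)$, both $P$ and $k\log n$ are $o(rpn)$. A union bound over the states proves the claim.

\emph{Event 2: the sample is accurate on all simple functions.} Let $\chi$ equal $0$ on $(-\infty,-3\zeta]$, equal $1$ on $[-2\zeta,\infty)$, and be linear in between. The event is that
\[
Z:=\sup_{\psi\in\Lambda\cC,\ a\in[0,1]}\Big|\frac1n\sum_{j=1}^n\chi(\psi(X_j)-a)-\int\chi(\psi-a)\,d\gamma\Big|\le\frac p4 .
\]
We use standard facts about Rademacher averages \cite[Chapters 6 and 8]{Vershynin}. Balls have VC dimension $D+1$, so their Rademacher average is $O(\sqrt{D/n})$. Passing to signed convex combinations does not increase it. Scaling multiplies it by $\Lambda$, the shifts $a$ add $O(n^{-1/2})$, and composition with the $1/\zeta$-Lipschitz function $\chi$ multiplies it by $O(1/\zeta)$. By symmetrization,
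\[
\EE Z=O\big(\zeta^{-5/2}\sqrt{D/n}\big)=O(k^{-1/4})=o(p).
\]
Markov's inequality proves the claim.

Assume both events, and consider any state. If $q(x)>\bar q-\zeta$ and $x\notin E$, then $\chi(\psi(x)-\bar q)=1$. By Lemma~\ref{lem:mean},
\[
\int\chi(\psi-\bar q)\,d\gamma\ge p-2e^{-r}\ge3p/4 .
\]
By Event 2, at least $pn/2$ indices $j$ have $\psi(X_j)>\bar q-3\zeta$. Fewer than $k\le pn/4$ of them are used, and fewer than $pn/4$ of the rest have $X_j\in E$. Hence some unused index $j_l$ satisfies
\[
q(X_{j_l})\ge\bar q-4\zeta=\bar q-\frac1{4k}.
\]
Now $q(X_{j_l})$ is the value of $\bar q$ in the next state or, when $l=L$, the probability in the statement. We start from $\bar q\ge\frac12$ and lose less than $\frac14$ over the $L$ steps.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $n_0=me^{-(1+\eta)\tau^2/2}\ge dk^6$, and let $\cG$ be a $P$-bit architecture with $P\le n_0k/\log^{36}k$. With probability $1-o(1)$ we have $\norm{x_1}=(1+o(1))\sqrt d$. Condition on such an $x_1$.

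Suppose first that $d>k^2\log^2k$. Here the counting bound of Theorem~\ref{thm:vc}, proved independently in Section~\ref{sec:vc}, is enough. Apply it with $\rho=1$, feature values $\pm\epsilon$ and $V=\lceil n_0k\rceil\ge P$. Its parameter $t$ is $(1+o(1))\tau$, and $\tau\ge\epsilon\log k$. Hence $(m-1)\bar\Phi(t)\ge n_0e^{\eta\tau^2/4}\ge20kV$, as that theorem requires.

Now let $d\le k^2\log^2k$. Fix $\omega>0$ with $(1+\omega)^4\le\min\{1+\eta,1/\epsilon\}$, and put
\[
t=\max\{1,(1+\omega)\tau\},\qquad \lambda=(1+\omega)\tau/t\le1 .
\]
Let $u=x_1/\norm{x_1}$ and write $x_j=c_ju+x_j'$ with $x_j'\perp u$. Define $H=\{j\ne1:t\le c_j\le(1+\omega)t\}$. Each $j\ne1$ lies in $H$ independently, with probability at least
\[
\omega\,\varphi((1+\omega)t)=\Omega\big(e^{-(1+\eta)\tau^2/2}\big).
\]
So $|H|=\Omega(n_0)$ with probability $1-o(1)$. Condition on the $c_j$ as well. The vectors $x_j'$ for $j\in H$ remain independent standard Gaussians in $u^\perp\cong\RR^{d-1}$.

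For each $g\in\cG$, the symmetry of $G$ gives a sign $\varsigma\in\{\pm1\}$ such that
\[
F_g=\{y\in u^\perp:\ \varsigma\,g(\varsigma\lambda y/\sqrt d)\ge0\}
\]
has $\Pr[\sigma_0G\in F_g]\ge\frac12$. These sets do not depend on the $x_j'$. Proposition~\ref{prop:steer} applies to them with $D=d-1$ and $n=|H|$. With probability $1-o(1)$ it provides indices $j_1,\dots,j_L\in H$ for every $g$. Define a $k$-sparse vector $z$ by
\[
z_{j_l}=\varsigma\lambda\alpha_l,\qquad z_1=-\frac{\varsigma\lambda}{\norm{x_1}}\sum_{l=1}^L\alpha_lc_{j_l}.
\]
Since $\lambda tk/\sqrt d=(1+\omega)\epsilon$, the bounds \eqref{eq:schedule} give
\[
\epsilon\le(1-o(1))(1+\omega)\epsilon\le-\varsigma z_1\le(1+o(1))(1+\omega)^2\epsilon\le1 .
\]
In particular $z\in[-1,1]^m$. The components along $u$ cancel, leaving
\[
Az=\frac{\varsigma\lambda}{\sqrt d}\sum_{l=1}^L\alpha_lx'_{j_l}.
\]
Let $\xi=\varsigma\lambda\sigma_LG/\sqrt d$. By the proposition, $\varsigma g(Az+\xi)\ge0$ with probability at least $\frac14$. By Markov's inequality, $\norm\xi>3\sigma_L$ with probability at most $\frac19$. Moreover $3\sigma_L\le1/d$ by \eqref{eq:schedule}. So some $\xi$ with $\norm\xi\le1/d$ has $\varsigma(g(Az+\xi)-z_1)\ge\epsilon$, and $g$ violates \eqref{eq:robust}.\qed

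\paragraph{Proof of Corollary~\ref{cor:law}.}
Suppose $P^*\le P$. By Theorem~\ref{thm:lower}, either $n_0<dk^6\le P/k$ or $n_0\le(P/k)\log^{36}k$. This is the right-hand inequality.

Conversely, let $m$ be the left-hand side, rounded up. Then $\log m\le b\log d+\tau^2/2$. If $\tau\le1$, the first bound of Theorem~\ref{thm:upper} applies and gives $P^*=O(P/\log^2d)$. If $\tau>1$, then $d>k^2$, so
\[
k^{3/2}\log m\le b\,d^{3/4}\log d+d/\sqrt k=o(d).
\]
The second bound, with $\eta/2$ in place of $\eta$, now gives
\[
P^*=O\big(P\,e^{-\eta\tau^2/4}(\log d+\tau^2)^2/\log^3d+d\log d\big)=o(P).
\]
In both cases $P^*\le P$.\qed

\section{Real weights, smoothed dictionaries and binary features}\label{sec:vc}

We now allow infinite architectures and drop the perturbation $\xi$. The \textbf{VC dimension} of $\cG$ is that of the sets $\{y:g(y)>0\}$ for $g\in\cG$. A $P$-bit architecture has VC dimension at most $P$. A ReLU network with $W$ arbitrary real weights and depth $\ell$ has VC dimension $O(W\ell\log W)$ \cite{BHLM}.

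Fix values $-1\le v_0<v_1\le1$, and consider the inputs in which $z_1\in\{v_0,v_1\}$, exactly $k-1$ other entries equal $1$, and the rest are $0$. We say that $g$ \textbf{separates} $v_0$ from $v_1$ if, on these inputs, $g(Az)>0$ exactly when $z_1=v_1$. A probe with $|g(Az)-z_1|<\epsilon$ on all inputs separates $-\epsilon$ from $\epsilon$. The values $0$ and $1$ give binary classification.

\begin{theorem}\label{thm:vc}
Let $k\ge2$, let $A$ be $\rho$-smoothed, and let $\cG$ have VC dimension at most an integer $V\ge1$. Condition on $a_1\ne0$ and put
\[
t=\frac{v_1-v_0}2\cdot\frac{\norm{a_1}\sqrt d}{\rho\,(k-1)}.
\]
If $(m-1)\bar\Phi(t)\ge20kV$, then with probability at least $1-e^{-2V}$ no $g\in\cG$ separates $v_0$ from $v_1$.
\end{theorem}

\begin{proof}
Let $u=a_1/\norm{a_1}$ and write $x_j=c_ju+x_j'$ with $x_j'\perp u$. Put $p=2\bar\Phi(t)$. Let $\nu$ have density $\varphi(t+|\nu|)/p$, and let $\varsigma$ be an independent uniform sign. The density of $\nu+t\varsigma$ at $c$ is
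\[
\frac{\varphi(t+|c-t|)+\varphi(t+|c+t|)}{2p}\le\frac{\varphi(c)}p .
\]
We may therefore generate the $c_j$ for $j\ne1$ as follows. Independently \emph{mark} each $j$ with probability $p$. For marked $j$, set $c_j=\nu_j+t\varsigma_j$ using independent copies of $\nu$ and $\varsigma$. For unmarked $j$, draw $c_j$ from the normalized remainder of $\varphi$.

The expected number of marked features is at least $40kV$. By a Chernoff bound, there are at least $20kV$ of them except with probability $e^{-5kV}$. Form $N=10V$ disjoint blocks of $2k$ marked features, and condition on everything except the signs $\varsigma_j$.

In block $i$, let $J_i$ be the lexicographically first set of $k-1$ features with equal signs, and let $\ell_i$ be that sign. Flipping all signs in the block fixes $J_i$ and flips $\ell_i$. So given $J_1,\dots,J_N$, the signs $\ell_1,\dots,\ell_N$ are independent and uniform.

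Let $z^{(i)}$ equal $1$ on $J_i$, equal $\frac{v_0+v_1}2-\ell_i\frac{v_1-v_0}2$ in coordinate $1$, and equal $0$ elsewhere. By the choice of $t$, the terms involving $\ell_i$ cancel:
\[
Az^{(i)}=\frac{v_0+v_1}2\,a_1+\sum_{j\in J_i}\Big(\bar a_j+\frac{\rho}{\sqrt d}(\nu_ju+x_j')\Big).
\]
These $N$ points are fixed by the conditioning. A separating probe must be positive at the $i$-th point exactly when $\ell_i=-1$. By the Sauer--Shelah lemma, $\cG$ realizes at most $(eN/V)^V$ patterns on $N$ points. The required pattern is among them with probability at most $(10e/2^{10})^V\le e^{-3V}$. Finally, $e^{-3V}+e^{-5kV}\le e^{-2V}$.
\end{proof}

\begin{corollary}[Optimality of Linear Probes]\label{cor:linear}
Let $A$ be $\rho$-smoothed, with $\kappa=1+\max_j\norm{\bar a_j}/\rho$ bounded. Let $\cG$ have VC dimension at most $V\ge1$. Suppose that $k\to\infty$, $kV=m^{o(1)}$ and $\epsilon_0:=k\sqrt{2\log m/d}\le1$. Then with probability $1-o(1)$:
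\begin{enumerate}
\item[(i)] some linear probe has error at most $(1+o(1))\,\kappa\,\epsilon_0$;
\item[(ii)] every $g\in\cG$ has error at least $(1-o(1))\,\epsilon_0/\kappa$.
\end{enumerate}
For a Gaussian dictionary $\kappa=1$, and the two bounds agree.
\end{corollary}

\begin{proof}
Since $\log m=o(d)$, with probability $1-o(1)$ we have $\norm{a_j}\le(1+o(1))\kappa\rho$ for all $j$, and $\langle x_1,a_1\rangle=(1+o(1))\rho\sqrt d$. The vector $x_1$ is independent of $a_2,\dots,a_m$, so also
\[
\max_{j\ne1}|\langle x_1,a_j\rangle|\le(1+o(1))\,\kappa\rho\sqrt{2\log m}.
\]
The probe $y\mapsto\langle x_1,y\rangle/\langle x_1,a_1\rangle$ then satisfies (i).

For (ii), we may increase $V$ so that $V\ge k$. Apply Theorem~\ref{thm:vc} to the values $\pm(1-\eta)\epsilon_0/\kappa$. Here $t\le(1-\eta+o(1))\sqrt{2\log m}$, so eventually $(m-1)\bar\Phi(t)\ge m^\eta\ge20kV$. This holds for every fixed $\eta\in(0,1)$.
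\end{proof}

\section{Typical inputs}

The optimality of a single direction is not confined to worst-case inputs. Let $z_1$ have any distribution on $[-1,1]$. Independently, choose $k-1$ other features uniformly and give them independent uniform values $\pm1$. Let $\mathcal R_A(g)=\EE_z(g(Az)-z_1)^2$.

\begin{proposition}\label{prop:typical}
Let $A$ be Gaussian, $k\ge2$ and $m\ge2k$. There is a probe $g^*(y)=\phi(\langle a_1,y\rangle)$, depending on the dictionary only through $a_1$, such that every $P$-bit architecture $\cG$ with $P\ge1$ satisfies
\[
\EE_A\Big[\mathcal R_A(g^*)-\min_{g\in\cG}\mathcal R_A(g)\Big]\le O\big(\sqrt{kP/m}\big).
\]
\end{proposition}

\begin{proof}
Clipping the probes to $[-1,1]$ only lowers their risk. Condition on $a_1$. Let $\mathcal R(g)$ be the risk when $g$ instead observes $y=z_1a_1+\sqrt{(k-1)/d}\,G$. It is minimized by the posterior mean $g^*$, which is a function of $\langle a_1,y\rangle$.

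We use Hoeffding's blocking argument \cite{Hoeffding}. Choose $N=\lfloor(m-1)/(k-1)\rfloor$ disjoint random supports among the other features, with independent signs and independent values of $z_1$. Let $\widehat{\mathcal R}(g)$ be the average loss on these $N$ inputs. Then $\EE[\widehat{\mathcal R}(g)\mid A]=\mathcal R_A(g)$. Given only $a_1$, the $N$ pairs $(Az,z_1)$ are independent samples from the Gaussian observation model. Jensen's and Hoeffding's inequalities give
\[
\EE\max_g|\mathcal R_A(g)-\mathcal R(g)|\le\EE\max_g|\widehat{\mathcal R}(g)-\mathcal R(g)|=O\big(\sqrt{P/N}\big),
\]
where $g$ ranges over $\cG\cup\{g^*\}$. The claim follows because $\mathcal R(g^*)\le\mathcal R(g)$ for all $g$.
\end{proof}

\section{Discussion}

For a Gaussian dictionary, the gap between linear probing and compressed sensing is paid for in parameters. Each harmful feature costs about $k$ bits to remove, one hidden layer achieves this rate once $d\gtrsim k^2$ and the budget is polynomial, and no architecture does essentially better.

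Three limits of these results suggest further work. First, the factor $P/k$ is proved sharp only for real-valued features, probes that tolerate tiny perturbations, and budgets $P\ge dk^7\log d$. Outside this setting our lower bound is Theorem~\ref{thm:vc}, which is weaker by a factor of about $k^2$ in $m$. Second, some randomness in the dictionary is necessary, since a fixed compressed sensing matrix has a decoder with no free parameters. In particular, we do not close the $\log k$ gap of \cite{GKP} for the best possible dictionary. Third, we do not know how close trained dictionaries are to smoothed ones. Theorem~\ref{thm:vc} suggests an experiment: in a model with many more features than probe parameters, perturb the feature directions, retrain a non-linear probe, and measure how much of its advantage over a linear probe remains.

\end{document}
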